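# Limits of covariate adjustment for sharp bounds on measures of benefit in imperfect randomized studies with ordinal outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharp bounds on the probability of benefit, the probability of no harm and the relative treatment effect can be narrowed by stratifying on a covariate. We determine how accurately the narrower bounds can be learned in a two-arm trial with equal randomization and unrestricted noncompliance. With $K\ge3$ outcome levels and $m$ strata of $r$ subjects each, the minimax error for each of the six bounds is, up to absolute constants,
$$\min\left[1,\ \left\{\frac{K}{r\min(r,\log mK)}\right\}^{1/2}\right].$$
This holds for all $m$, $r$ and $K\geq 3$, and $m=1$ covers the unadjusted bounds. In the worst case, an error of order $\min(1,\sqrt K/r)$ remains even with infinitely many strata, because the adjusted bound is then not identified. The growth with $K$ is due to defiers: if they are excluded, error of order $r^{-1/2}$ is attainable for every $K$.

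covariate adjustment; defiers; minimax lower bound; noncompliance; probability of benefit

## 1 Introduction

For an ordinal outcome, the proportion of patients who do better under treatment is meaningful without assigning scores to the categories. It depends on the joint distribution of the potential outcomes, so a trial can generally only bound it. The bounds are often wide, and a natural remedy is to compute them within strata and average. Finer strata give narrower bounds but leave fewer subjects from whom to estimate each one.

Lu et al. (2018, 2020) give sharp bounds for ordinal outcomes under perfect compliance. Gabriel et al. (2023) treat unmeasured confounding and noncompliance, obtaining symbolic bounds in the latter setting for up to seven levels. They note that their bounds remain tight conditionally on covariates, and leave better inference and the efficient use of covariates open. Albert et al. (2005) use blocking to narrow bounds for a binary outcome. Song et al. (2024) give conservative finite-sample intervals in categorical instrumental variable models. Boushehrian et al. (2026) show that symbolic bounds on the average effect need exponentially many terms.

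The closest statistical results concern either a single stratum or a fixed number of levels. Valiant and Valiant (2011) and Jiao et al. (2018) show that estimating the total variation distance on $K$ points requires order $K/\log K$ observations. Tian et al. (2017) and Vinayak et al. (2019) obtain the rates $1/r$ and $(r\log m)^{-1/2}$ for learning a population of binomial parameters. In quantum query complexity, Bravyi et al. (2011) and Bun et al. (2018) show that approximating total variation to constant accuracy takes polynomial degree $\sqrt K$, up to logarithms.

We find the minimax error for the noncompliance bounds jointly in $m$, $r$ and $K$, with no logarithmic gap. We also find the order of the part of the adjusted bound that is not identified when the stratum size is fixed. To our knowledge both results are new. The main difficulty is attaining the lower bound. Each sharp bound is a maximum of sums of nonsmooth functions, and the bias from both nonlinearities must be reduced at once.

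## 2 Preliminaries

Let $Z\in\{0,1\}$ be the assignment, $X\in\{0,1\}$ the treatment taken, and $Y\in\{0,\dots,K-1\}$ the outcome, with $K\ge3$. Each subject has a response type $\{X(0),X(1),Y(0),Y(1)\}$, and we observe $Z$, $X=X(Z)$ and $Y=Y(X)$. The assignment is a fair coin toss independent of the type. All types are allowed, including defiers, for whom $X(z)=1-z$.

Write $p_{xy\cdot z}=\mathrm{pr}(X=x,Y=y\mid Z=z)$, and let $\mathcal P_K$ be the set of arrays $p$ that this model can produce. The estimands are
$$\psi=\mathrm{pr}\{Y(1)\ge Y(0)\},\qquad \theta=\mathrm{pr}\{Y(1)>Y(0)\},\qquad \phi=\theta+\psi-1 .$$
Let $B(p)$ be the sharp lower or upper bound on any one of them. Reversing the outcome scale turns $(\psi,\theta,\phi)$ into $(1-\theta,1-\psi,-\phi)$, so the proofs need only treat lower bounds, denoted $L(p)$.

A baseline covariate defines $m$ equally weighted strata with unknown arrays $p^1,\dots,p^m\in\mathcal P_K$. We observe $r$ subjects from each stratum, all independent. The sharp adjusted bound and its minimax error are
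$$\bar B=\frac1m\sum_{w=1}^mB(p^w),\qquad \mathcal R(m,r,K)=\inf_{\hat B}\ \sup_{p^1,\dots,p^m}E|\hat B-\bar B| .$$
Throughout, $c$ and $C$ are positive absolute constants that may change between appearances.

### 2.1 Previous bounds

In the confounded setting without an instrument, the bounds of Gabriel et al. (2023) are affine in the observed probabilities, so stratification does not change them.

Under perfect compliance, each bound of Lu et al. (2018, 2020) is an extremum of sums of a bounded number of signed cumulative probabilities. The same is true under the no defiers assumption. Never-takers and always-takers then contribute linear terms, and the perfect-compliance bounds apply to the complier margins $p_{0y\cdot0}-p_{0y\cdot1}$ and $p_{1y\cdot1}-p_{1y\cdot0}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, substituting sample proportions gives error at most $Cr^{-1/2}$ in both settings, whatever $K$ is.

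## 3 Novel bounds

### 3.1 Bounds for the estimation error

Define
$$\Lambda=\min\{r,\log(mK)\},\qquad \rho=\min\left\{1,\left(\frac K{r\Lambda}\right)^{1/2}\right\}.$$

**Theorem 1.** *In the setting of Section 2, for each of the six bounds and all $m\ge1$, $r\ge1$ and $K\ge3$,*
$$c\rho\le\mathcal R(m,r,K)\le C\rho .$$

All proofs are in the supplementary material.

Uniformly consistent estimation is therefore possible exactly when both $r/\sqrt K\to\infty$ and $r\log(mK)/K\to\infty$. Sample proportions guarantee error $C(K/r)^{1/2}$. No method improves on that guarantee by more than a factor of order $\sqrt\Lambda$ when $K\le r$. In particular, adding strata helps only logarithmically.

### 3.2 Bounds for the identification gap

Suppose now that the strata, such as centres or families, have arrays drawn independently from a distribution $G$ on $\mathcal P_K$. Infinitely many strata reveal the joint law $P_G^r$ of the $r$ observations in a stratum. The largest ambiguity that remains in the adjusted bound is
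$$\Delta(r,K)=\sup\left\{\left|\int B\,dG-\int B\,dG'\right|:\ P_G^r=P_{G'}^r\right\}.$$

**Theorem 2.** *For each of the six bounds and all $r\ge1$ and $K\ge3$,*
$$c\min(1,\sqrt K/r)\le\Delta(r,K)\le C\min(1,\sqrt K/r).$$

The obstruction does not require a weak instrument.

**Result 1.** *Let $0<\eta\le1$, and restrict the arrays to those with $\mathrm{pr}(X\ne Z\mid Z=z)\le\eta/2$ for both $z$. The lower bounds in Theorems 1 and 2 still hold after multiplication by $\eta$.*

## 4 Example

One family of trials gives all the lower bounds. Choose $k$ disjoint pairs of levels from $\{1,\dots,K-2\}$, or the single pair $\{0,1\}$ if $K=3$. Let $u=(u_{l+},u_{l-})_{l\le k}$ be a distribution on these levels, and obtain $v$ from $u$ by exchanging the two probabilities in each pair. Set
$$p_{0i\cdot0}=u_i/2,\qquad p_{0i\cdot1}=v_i/2,\qquad p_{1,K-1\cdot0}=p_{1,K-1\cdot1}=1/2 .$$

The mass $n_i$ of never-takers with $Y(0)=i$ can be any number in $[0,\min(u_i,v_i)/2]$. The corresponding complier and defier masses are $u_i/2-n_i$ and $v_i/2-n_i$, and the always-takers have total mass $\sum_i n_i$.

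All compliers and defiers benefit. Giving the other subjects their least favourable unobserved outcomes makes the estimand $1-\sum_iw_in_i$. For $(\psi,\theta,\phi)$, the weights $w_i$ are $(1,2,3)$ at interior levels and $(0,2,2)$ at level 0. Taking each $n_i$ as large as possible gives
$$L(p)=1-\beta\{1-D(u)\},\qquad D(u)=\sum_{l=1}^k|u_{l+}-u_{l-}|. \tag{1}$$
Here $\beta$ is a quarter of the total weight of a pair. Thus $\beta\ge1/4$, and $\beta=1$ for $\theta$.

An observation from $p$ can be generated from one draw from $u$ and independent coin tosses. Learning $L$ is therefore at least as hard as learning $D$. With enough levels, the ambiguity covers almost the whole unit interval.

**Result 2.** *Fix $r$ and $\eta>0$. For all sufficiently large $K$, there are two populations of strata with the same law $P_G^r$ such that the adjusted lower bound on $\theta$ is at least $1-\eta$ in the first, while $\theta\le\eta$ in the second.*

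## 5 Discussion

Conditional bounds are tight when the conditional probabilities are known. Theorems 1 and 2 quantify the cost of having to learn those probabilities from strata of limited size. When defiers are allowed, a uniform guarantee of small error requires strata much larger than $\sqrt K$, however large the trial is.

These are worst-case results, and smoothness across strata or separation from the kinks of the bounds could give faster rates. We have assumed equal stratum sizes and equal randomization. The estimator in the proof has very large constants and serves to show that the lower bound has the right order. Finding a practical version remains open.

## Supplementary material

### S1 Polynomials and statistics

**Lemma 1.** *Let $Q$ be a polynomial of degree at most $d$ on a probability simplex, with $|Q|\le1$. Then $Q(u)$ is the mean of a statistic of $d$ independent draws from $u$. The statistic is linear in $Q$ and bounded by $(2e)^d$.*

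*Proof.* Make $Q$ homogeneous of degree $d$ by multiplying its terms by powers of $\sum_i u_i$. Evaluate the associated symmetric multilinear form at the indicator vectors $e_1,\dots,e_d$ of the draws. This statistic has mean $Q(u)$. By polarization it equals
$$\frac1{d!}\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}Q\Big(\sum_{i\in S}e_i\Big),$$
whose modulus is at most $2^dd^d/d!\le(2e)^d$. ∎

Let $E_r$ be the error of best uniform approximation to $D$ by polynomials of degree at most $r$. Since $0\le D\le1$, a best approximation is bounded by 2.

By the Hahn–Banach and Riesz theorems, some signed measure of norm one annihilates these polynomials and integrates $D$ to $E_r$. Doubling its positive and negative parts gives two priors on $u$, which we call the *matched priors*. They induce the same law for $r$ draws, and their means of $D$ differ by $2E_r$. This duality is used for nonsmooth functionals by Lepski et al. (1999).

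### S2 Proofs of the lower bounds

For Theorem 2, put $\Lambda=r$ in what follows. Use the family of Section 4 with
$$k=\min\big[\max\{1,\lfloor(K-2)/2\rfloor\},\lfloor r\Lambda\rfloor\big].$$
Then $\min(K,r\Lambda)/5\le k\le e^{2\Lambda}$. For a large absolute constant $a$, set
$$s=(16a\Lambda)^{-1},\qquad M^2=32a^2r\Lambda/k .$$
We have $5a\le M\le6ar$ and $1/M\ge c\rho/a$.

**Two priors.** Let $f$ be the density proportional to $\{\sin(x/4)/x\}^4$. It has finite variance, and its Fourier transform $\hat f$ is nonnegative and supported on $[-1,1]$. Hence $f_\pm(x)=f(x)(1\pm\cos2x)$ are densities. The identity $|x|=\pi^{-1}\int(1-\cos tx)t^{-2}dt$ gives
$$\delta:=\int|x|(f_--f_+)\,dx=\frac2\pi\int\frac{\hat f(t-2)}{t^2}\,dt>0 .$$

Draw $\xi_1,\dots,\xi_k$ independently, all from $f_+$ or all from $f_-$. Take $u_{l+}$ and $u_{l-}$ proportional to $(M+\xi_l)^2$ and $(M-\xi_l)^2$, with one normalizing constant for all $l$. With $A_j=k^{-1}\sum_l|\xi_l|^j$,
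$$\frac{MD(u)}2=\frac{A_1}{1+A_2/M^2},\qquad 0\le A_1-\frac{MD(u)}2\le\frac{A_2}{2M}. \tag{2}$$
The last inequality uses $A_1\le\sqrt{A_2}$ and $t/(1+t)\le\sqrt t/2$. For large $a$, the prior means of $D$ therefore differ by at least $\delta/M$.

**The data laws are close.** Consider two independent Poisson counts with means $s(M\pm x)^2$. Let $F(x)$ be the mean of any function of these counts bounded by one. For complex $z$,
$$\sum_{n\ge0}|e^{-z}z^n/n!|=e^{|z|-\mathrm{Re}\,z},$$
so $F$ is entire and $|F(x+iy)|\le e^{4sy^2}$. Also $|f(x+iy)|\le Ce^{y}(1+x^2)^{-2}$ for $y\ge0$. Moving the contour to $y=1/(8s)$ gives
$$\left|\int F(f_+-f_-)\,dx\right|\le2\left|\int F(x)f(x)e^{2ix}dx\right|\le Ce^{4sy^2-y}=Ce^{-a\Lambda}.$$

Generate such counts for all $k$ pairs. Their total mean is at least $2ksM^2=4ar$, so their total is below $r$ with probability at most $2^re^{-2ar}\le e^{-ar}$. Otherwise, selecting $r$ of the counted points in random order gives $r$ independent draws from $u$. The two laws of these draws thus have total variation distance at most
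$$Cke^{-a\Lambda}+2e^{-ar}\le e^{-a\Lambda/2} \tag{3}$$
for large $a$.

**Theorem 2.** Here $\Lambda=r$. By Lemma 1 and (3), the prior means of the best approximating polynomial differ by at most $4(2e)^re^{-ar/2}$. Since $M\le6ar$, this is at most $\delta/(2M)$ for large $a$. Consequently
$$2E_r\ge\delta/(2M). \tag{4}$$
The matched priors and (1) give the lower bound.

**Theorem 1.** Let $\mathcal R_D$ be the minimax error for the average of $D$ over the $m$ strata. Let $C_0$ be a large constant. There are three cases.

(i) Suppose $m\le e^{a\Lambda/2}/2$ and $mk\ge C_0$. Draw the strata independently from either of the priors built from $f_\pm$. By (3), the laws of the full data are within total variation $1/2$. By (2), the target has mean absolute deviation at most $CM^{-1}\{(mk)^{-1/2}+M^{-1}\}$ from $t_\pm=2M^{-1}\int|x|f_\pm$. Any estimator $T$ satisfies
$$E_+|T-t_+|+E_-|T-t_-|\ge|t_+-t_-|/2=\delta/M .$$
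For large $a$ and $C_0$, it follows that $\mathcal R_D\ge\delta/(4M)$.

(ii) Suppose $m>e^{a\Lambda/2}/2$. Then $\log(mK)>\Lambda$, so $\Lambda=r$. Draw the strata from the matched priors. The data laws coincide, and the target has standard deviation at most $1/(2\sqrt m)$ under each prior. By (4), $2\mathcal R_D\ge\delta/(2M)-m^{-1/2}\ge\delta/(4M)$ for large $a$.

(iii) Suppose $mk<C_0$. Then $\rho\le(5C_0/r)^{1/2}$. Give every stratum the distribution $(1/2+t,1/2-t)$ on one pair. Le Cam's two-point inequality, with $t=0$ and $t=c(mr)^{-1/2}$, gives $\mathcal R_D\ge c(C_0r)^{-1/2}$.

In each case (1) yields $\mathcal R\ge c\rho$. ∎

*Proof of Result 1.* Mix the example, with weight $\eta$, with compliers having $Y(0)=Y(1)=K-1$. The cell $(X,Y)=(0,K-1)$ is empty in arm 1, so the added subjects cannot be never-takers. The calculation in Section 4 now gives a constant plus $\eta\beta D(u)$, and the arguments above apply. ∎

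*Proof of Result 2.* We use the small-range argument of Zhandry (2012). Let $u^{(j)}$ be the empirical distribution of $j$ uniform draws from the $2k$ levels. If the draws fall in distinct pairs then $D=1$, so $ED(u^{(j)})\ge1-j^2/k$. At the uniform distribution, $D=0$.

Let $Q$ be the best approximation of degree $r$. By the formula for multinomial moments, $EQ(u^{(j)})=q(1/j)$ for a polynomial $q$ of degree at most $r$, and $q(0)$ is the value of $Q$ at the uniform distribution. Since $|q(1/j)|\le2$ for $j=1,\dots,r+1$, interpolation gives $|q(1/j)-q(0)|\le C_r/j$ for all $j$, where $C_r$ depends only on $r$. Hence
$$2E_r\ge1-j^2/k-C_r/j .$$
Choose $j$ and then $k$ large, and take the matched priors. Under the prior with the smaller mean of $D$, use the response types that attain (1). ∎

### S3 The form of the sharp bounds

Let $\pi_y=(p_{xy\cdot z}/2)_{x,z}\in\mathbb R_+^4$ collect the cell probabilities at level $y$. Write $|\cdot|$ for the $\ell_1$ norm, so $\sum_y|\pi_y|=1$, and $\|\cdot\|$ for the Euclidean norm. Let $\mathcal G$ be the finite family of functions
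$$g(x)=2\max_{\lambda\in A}\lambda^{\mathsf T}x,\qquad \emptyset\ne A\subseteq\{-13,\dots,13\}^4 .$$
This family does not depend on $K$.

**Lemma 2.** *On $\mathcal P_K$, $L$ is the maximum of a fixed finite list of sums $\sum_yg_y(\pi_y)$. In each sum, $g_y\in\mathcal G$ changes with $y$ at most $C$ times.*

*Proof.* The estimand is the mean of a score $\sigma\{Y(0),Y(1)\}\in\{-1,0,1\}$ that depends only on the sign of $Y(1)-Y(0)$. A response type joins its observed cell $(x,y)$ in arm 0 to its observed cell in arm 1. Thus $L$ is the value of a transportation problem with the following edges.

| Type | Arm 0 | Arm 1 | Cost |
|---|---|---|---|
| Complier | $(0,i)$ | $(1,j)$ | $\sigma(i,j)$ |
| Defier | $(1,j)$ | $(0,i)$ | $\sigma(i,j)$ |
| Never-taker | $(0,i)$ | $(0,i)$ | $\min_j\sigma(i,j)$ |
| Always-taker | $(1,j)$ | $(1,j)$ | $\min_i\sigma(i,j)$ |

The dual maximizes $\sum\lambda_{xyz}p_{xy\cdot z}$ subject to the two multipliers on each edge summing to at most its cost. Normalize one multiplier to zero. The maximum is attained at a vertex, where the tight edges form a connected spanning graph. In particular, $\lambda$ is integral.

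Put $\mu=\lambda$ in arm 0 and $\mu=-\lambda$ in arm 1. Values of $\mu$ differ by at most one along a tight edge. If $(a,b)$ and $(a',b')$ are tight complier edges, then $(a,b')$ is also an edge, so $\mu_a\le\mu_{b'}+1\le\mu_{a'}+2$. The endpoints of tight complier edges therefore have values in an interval of length 4. The same holds for defier edges.

The remaining edges form a matching, so by connectedness every node is within one tight edge of such an endpoint. All values thus lie in two intervals of length 6. They are consecutive integers and include zero, so each has modulus at most 13.

Let $\lambda_y$ collect the four multipliers at level $y$, and let $s_y=\max_{y'\le y}\lambda_{y'}$ coordinatewise. This sequence changes at most $4\times26$ times. Constraints between level $y$ and earlier levels involve only $\lambda_y$ and $s_{y-1}$. Constraints within a level are the same at all interior levels.

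The feasible integer arrays with entries in $[-13,13]$ and a given sequence $(s_y)$ therefore form a product $\prod_yA_y$. At interior levels, $A_y$ depends only on $(s_{y-1},s_y)$. Maximize first over this product and then over the sequences. ∎

Lemma 2 extends $L$ to an $\ell_1$-Lipschitz function of all nonnegative arrays. It also shows that estimating every partial sum
$$S_g(t)=\sum_{y\le t}g(\pi_y)\qquad(g\in\mathcal G,\ 0\le t<K)$$
to within $\epsilon$ gives an estimate of $L$ to within $C\epsilon$.

### S4 Simulation with signed weights

Say that a random element $R$ is *simulated at cost $\kappa$* if the data and external randomization produce $(R',W)$ such that $|W|\le e^\kappa$ and
$$E\{Wf(R')\}=Ef(R)\quad\text{for every bounded }f.$$
Independent simulations can be combined by multiplying weights, which adds their costs. By conditioning, the same holds when one simulation takes another's output as its data. This is the quasiprobability device of Pashayan et al. (2015).

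Fix a rotation-invariant random vector $V\in\mathbb R^2$ whose density $q$ has a smooth Fourier transform supported in the unit disc. Such a density is obtained by squaring and normalizing the inverse transform of a smooth radial bump supported in the disc of radius $1/2$. All moments of $V$ are finite.

With $e_1=(1,0)$, call $\|\sqrt x\,e_1+hV\|^2$ a *measurement of $x\geq0$ at scale $h$*. A *Gaussian measurement* uses a standard normal vector in place of $V$. Vectors are measured coordinatewise and independently. The next lemma adapts deconvolution kernels (Stefanski and Carroll, 1990) to Poisson counts.

**Lemma 3.** *Let $N$ be Poisson with mean $nx$. A Gaussian measurement at scale $(2n)^{-1/2}$ can be simulated at cost zero. A measurement at any scale $h>0$ can be simulated at cost $\kappa=1/(2nh^2)$, with*
$$E(\sqrt{R'}-\sqrt x)^4\le Ce^\kappa(n^{-2}+h^4).$$

*Proof.* Given $N$, draw $T$ from the gamma distribution with shape $N+1$ and rate $n$. By the Poisson mixture representation of the noncentral chi-squared law, $T$ is the required Gaussian measurement.

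Let $q_h$ be the density of $hV$, and put
$$\omega=\sum_{l\ge0}\frac{\{-\nabla^2/(4n)\}^lq_h}{l!}.$$
Bernstein's inequality states that a partial derivative multiplies the $L_1$ norm by at most $1/h$ when the spectrum lies in the disc of radius $1/h$. Hence $\int|\omega|\le e^\kappa$. Taking Fourier transforms shows that $\omega$ convolved with $N\{0,I/(2n)\}$ is $q_h$.

Draw $v$ with density proportional to $|\omega|$, and set
$$R'=\|\sqrt T\,e_1+v\|^2,\qquad W=\mathrm{sign}\{\omega(v)\}\int|\omega|.$$
Since $\omega$ is radial, $\int f(\|\zeta+v\|^2)\omega(v)\,dv$ depends on $\zeta$ only through $\|\zeta\|$. The convolution identity therefore proves the simulation property.

Finally, $h^2\omega(h\,\cdot)$ has Fourier transform $\hat q(t)e^{\kappa\|t\|^2/2}$. This is supported in the unit disc, with derivatives up to order eight bounded by $Ce^\kappa$. Thus $h^2|\omega(hv)|\le Ce^\kappa(1+\|v\|)^{-8}$. As $\int|\omega|\ge1$, we obtain $E\|v\|^4\le Ce^\kappa h^4$. Now use $|\sqrt{R'}-\sqrt x|\le|\sqrt T-\sqrt x|+\|v\|$. ∎

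Ordinary sampling needs order $A^2$ evaluations to integrate to accuracy $1/A$. The next lemma lowers this exponent, which is what avoids a logarithmic loss in Theorem 1. Its use of the Jackson kernel mirrors amplitude estimation (Brassard et al., 2002).

**Lemma 4.** *Let $v:[0,1]\to[0,1]$ be measurable and $A\ge1$. There is a random function $\hat I$ with*
$$E\sup_t\Big|\hat I(t)-\int_0^tv\Big|\le C/A$$
*that can be simulated at cost $CA^{3/2}$ from at most $8A^{3/2}$ evaluations of $v$. The evaluation points are chosen independently of $v$.*

*Proof.* Put $d=\lceil A\rceil$ and $k=\lceil\sqrt A\rceil$. Divide $[0,1]$ into $d$ equal intervals, and write the mean of $v$ on interval $l$ as $w_l=\sin^2(\alpha_l/2)$.

Let the $U_l$ be independent with density proportional to $\{\sin(kt/2)/\sin(t/2)\}^4$ on $[-\pi,\pi]$. This Jackson kernel has degree $2k-2$ and satisfies $EU_l^2\le C/k^2$. Therefore $\hat w_l=\sin^2\{(\alpha_l+U_l)/2\}$ has absolute bias and variance at most $C/k^2$. For $\hat I(t)=d^{-1}\sum_{l\le dt}\hat w_l$, Doob's inequality bounds the expected uniform error by
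$$d^{-1}+Ck^{-2}+C(k\sqrt d)^{-1}\le C/A.$$

For bounded $f$, $Ef(\hat w_l)$ is an even trigonometric polynomial in $\alpha_l$. It is thus a polynomial in $w_l$ of degree at most $2k$. By the formula in Lemma 1, the law of $\hat w_l$ is the mean of a signed measure of norm at most $(2e)^{2k}$, determined by $2k$ independent Bernoulli$(w_l)$ variables. Each such variable requires one evaluation of $v$ at a uniform point of interval $l$. Sample from the signed measures as in Lemma 3 and multiply the weights. ∎

### S5 Proofs of the upper bounds

For a large absolute constant $b$, put
$$h_0=b(r\Lambda)^{-1/2},\qquad\epsilon=h_0\sqrt K.$$
Constants in error bounds may depend on $b$, but those in costs do not. If $\epsilon>1$, the estimator zero suffices. Assume $\epsilon\le1$, so that $\epsilon=b\rho\ge1/r$ and $r\ge b\sqrt K$.

We construct an estimator within one stratum and then average over strata. Reserve two groups of $\lfloor r/4\rfloor$ subjects. From the rest, form independent subsamples of Poisson sizes with total mean at most $r/8$. Their cell counts are independent Poisson variables. We first suppose that the supply of subjects is unlimited, and remove this supposition at the end.

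We will use the inequality
$$|x'-x|\le2d\sqrt{|x|}+d^2,\qquad d=\|\sqrt{x'}-\sqrt x\|, \tag{5}$$
for $x,x'\in\mathbb R_+^4$, where square roots of vectors are coordinatewise.

#### Few strata: $m\le K$

Use two subsamples of mean size $r/16$. The first gives $\tilde\pi_y$, the counts divided by $r/16$. The second simulates a measurement of $\pi_y$ at scale $h_0$, producing $(R'_y,W_y)$ at cost $\kappa\le C\Lambda/b^2$. Set
$$\hat g_y=g(\tilde\pi_y)+W_y\{g(R'_y)-g(\tilde\pi_y)\}.$$

These variables are independent over $y$. Since $EW_y=1$, (5) bounds their total absolute bias by $C\sum_y(h_0|\pi_y|^{1/2}+h_0^2)\le C\epsilon$.

By Lemma 3 and (5), their variances sum to at most $Ce^{3\kappa}(1/r+K/r^2)$. Here $\Lambda\le2\log K$, so $e^{3\kappa}\le K^{1/4}$ for large $b$. The sum is then at most $CK^{3/4}/r\le C\epsilon^2$. Doob's inequality and Lemma 2 give an estimator of $L$ with mean absolute error at most $C\epsilon$.

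#### Many strata: $m>K$

We first define an ideal estimator $L^*$ from measurements, and then simulate it. Carry out Steps 1–3 for each $g\in\mathcal G$, using fresh measurements at every step and scale.

*Step 1: decomposition over scales.* Put
$$\nu_y=|\pi_y|+1/K,\qquad \gamma(x)=\frac{g(x)}{|x|+1/K}.$$
Then $\sum_y\nu_y=2$ and $g(\pi_y)=\nu_y\gamma(\pi_y)$. Bravyi et al. (2011) use a similar ratio for total variation. We have $|\gamma|\le C$ and $|\gamma(x)-\gamma(\pi_y)|\le C|x-\pi_y|/\nu_y$. Together with (5), these give
$$|\gamma(x)-\gamma(\pi_y)|\le C\|\sqrt x-\sqrt{\pi_y}\|/\sqrt{\nu_y}. \tag{6}$$

Let $J=\lceil\log_4\min(K,\Lambda)\rceil$ and $h_j=2^jh_0$. Measurements at scale $h_J$ are taken to be Gaussian if $\Lambda\le K$. All others use $V$. Let $\gamma_j(y)$ be the mean of $\gamma$ at a measurement of $\pi_y$ at scale $h_j$.

By (6), $\sum_{y\le t}\nu_y\gamma_0(y)$ is within $Ch_0\sum_y\sqrt{\nu_y}\le C\epsilon$ of $S_g(t)$ for all $t$. As in multilevel Monte Carlo (Giles, 2008), write
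$$\gamma_0=\gamma_J+\sum_{j<J}(\gamma_j-\gamma_{j+1}).$$

*Step 2: the coarsest scale.* Measure every $\pi_y$ twice at scale $h_J$. Summing the first measurement and adding a known constant gives an unbiased estimate of $\nu_y$. Multiply it by $\gamma$ evaluated at the second measurement.

The product has mean $\nu_y\gamma_J(y)$ and, by (5) and (6), variance at most $C(h_J^2\nu_y+h_J^4)$. We have $h_J\le2\epsilon$ and $Kh_J^4\le16Kh_0^4\Lambda^2\le16b^2\epsilon^2$. By Doob's inequality, the partial sums of these products have expected uniform error at most $C\epsilon$.

*Step 3: the differences.* Use the first reserved group to draw $n=\lfloor r/4\rfloor$ levels independently from $\nu/2$. Each draw is, with equal probability, a fresh subject's outcome or a uniform level. Sort them as $y_1\le\dots\le y_n$.

Fix $j<J$. Let $d_y$ be the difference between the values of $\gamma$ at measurements of $\pi_y$ at scales $h_j$ and $h_{j+1}$. Its mean is $\gamma_j(y)-\gamma_{j+1}(y)$, and (6) gives
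$$(E|d_y|^{17})^{1/17}\le Ch_j/\sqrt{\nu_y}\le C2^j\epsilon. \tag{7}$$
Let $\bar d_y$ be $d_y$ truncated to $[-H,H]$, where $H=2^{9j/8}\epsilon$. Apply Lemma 4 with $A=2^{5j/4}$ to the step function whose $n$ successive values are $(1+\bar d_{y_i}/H)/2$. After rescaling, this estimates $(2/n)\sum_{i:y_i\le t}\bar d_{y_i}$ for all $t$.

As an estimate of $\sum_{y\le t}\nu_yEd_y$, its expected uniform error has four parts.

1. Replacing $Ed_y$ by $d_y$ contributes at most $Ch_j$, by (7) and Doob's inequality.
2. Truncation contributes at most $\sum_y\nu_yE|d_y|^{17}/H^{16}\le C2^{-j}\epsilon$.
3. Sampling the levels contributes at most $C(\sum_y\nu_yEd_y^2/n)^{1/2}\le C2^j\epsilon/\sqrt r$. To see this, condition on the $d_y$, symmetrize, and apply Doob's inequality to the random signs in sorted order.
4. Lemma 4 contributes at most $CH/A=C2^{-j/8}\epsilon$.

Because $h_J\le2\epsilon$ and $2^J\le2\sqrt r$, these errors sum over $j<J$ to at most $C\epsilon$. Lemma 2 now gives $L^*$ with
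$$E|L^*-L|\le C\epsilon. \tag{8}$$

*Step 4: the cost.* Use Lemma 3 with subsamples of mean size $cr$ in Step 2 and $cr2^{-j/16}$ at stage $j$ of Step 3. For Gaussian measurements, instead use mean size $1/(2h_J^2)\le r/(2b^2)$. For small $c$ and large $b$, the means total at most $r/8$.

Step 2 costs zero if $\Lambda\le K$. Otherwise $h_J\ge h_0\sqrt K$, and it costs at most $CK/(rh_J^2)\le C\Lambda/b^2$.

At stage $j$, the simulation in Lemma 4 evaluates at most $8\cdot2^{15j/8}$ levels, chosen independently of the measurements. Condition on that choice and simulate measurements only at those levels, reusing them if a level is evaluated twice. Each level costs at most $C2^{j/16}/(rh_j^2)$, so together they cost at most $C2^{-j/16}\Lambda/b^2$. Lemma 4 itself adds $C2^{15j/8}$.

Summing over $j$ and $g$, and using $2^J\le2\sqrt\Lambda$, the total cost is at most
$$C\Lambda/b^2+C\Lambda^{15/16}\le\Lambda/8+C$$
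for large $b$. Denote the resulting simulation of $L^*$ by $(L',W)$.

*Step 5: the estimator.* Substitute the cell proportions of the second reserved group into Lemma 2. This gives an independent estimate $\tilde L$ with $E(\tilde L-L)^2\le CK/r\le C\epsilon^2\Lambda$. Let $[\cdot]$ denote truncation to $[-\epsilon\Lambda,\epsilon\Lambda]$, and put
$$\hat L=\tilde L+W[L'-\tilde L].$$

Its mean is that of $\tilde L+[L^*-\tilde L]$, the projection of $L^*$ onto an interval centred at $\tilde L$. By (8),
$$|E\hat L-L|\le E|L^*-L|+\frac{E(\tilde L-L)^2}{\epsilon\Lambda}\le C\epsilon .$$
Also $E(\hat L-L)^2\le Ce^{\Lambda/4}\Lambda^2\epsilon^2\le Cm\epsilon^2$, because $\Lambda\le2\log m$. The average over $m$ independent strata therefore has bias and standard deviation at most $C\epsilon$.

#### Completion of the proofs

The Poisson subsamples of a stratum require more than $r/2$ subjects with probability at most $e^{-r/4}$. In that event, return zero for the stratum. This adds at most $e^{-r/4}\le C\epsilon^2$ to its mean absolute and mean squared errors. When $m>K$ we have $|\hat L|\le Cre^{r/8}$, so the bias changes by at most $Cre^{-r/8}\le C\epsilon$. External randomization can be averaged out by Jensen's inequality. This proves Theorem 1.

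If $P_G^r=P_{G'}^r$, this estimator has the same distribution whether the $m$ strata are drawn from $G$ or from $G'$. Hence
$$\left|\int B\,dG-\int B\,dG'\right|\le2C\rho+2m^{-1/2}.$$
Letting $m\to\infty$ proves Theorem 2. ∎
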